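# What a small gap certifies in congested transit assignment: error bounds and universality at a single stop

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cepeda, Cominetti and Florian (2006) characterized congested transit equilibria as the zeros of a computable gap function, and proposed its value as a measure of closeness to equilibrium. This paper examines how far that characterization can be made quantitative. We consider one stop with several destinations, constant in-vehicle times, and effective frequencies that depend only on the load of their own line. If each destination is served by at most two lines and the waiting times have slopes bounded below, the load error is at most of the order of the square root of a small gap, with explicit constants. Three lines per destination destroy this property, even when all lines share one arbitrarily prescribed smooth frequency function. There are stops with $O(k)$ lines, data from a fixed finite set and a unique equilibrium, at which a flow with gap $O(2^{-2^k})$ leaves empty a line that is nearly full at equilibrium. For affine frequencies, the worst-case Hölder exponent at stops of size $\ell$ is $2^{-\Theta(\ell)}$. The construction also realizes every non-empty compact semialgebraic set of loads below capacity as the set of equilibrium loads of designated lines.

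*Keywords:* Transit assignment; Common lines; Gap function; Error bounds; Universality

## 1. Introduction

Transit assignment algorithms stop before reaching an equilibrium, and service is planned on the flows obtained at that point. It is therefore important to know what a stopping test says about those flows. This paper studies the question for the gap function of Cepeda et al. (2006).

The underlying description of route choice goes back to Chriqui and Robillard (1975), whose passengers accept the first vehicle from a chosen set of lines. Nguyen and Pallottino (1988) and Spiess and Florian (1989) carried it over to networks. Cominetti and Correa (2001) let both waiting times and boarding probabilities depend on the flows through effective frequencies. They solved the problem with one origin and one destination, and proved an existence theorem for networks.

Cepeda et al. (2006) then found a non-negative function $G$ of the arc-destination flows that vanishes exactly at the equilibria. They used it to stop the method of successive averages. For one stop and one destination, they also showed that all its stationary points are equilibria. Codina (2013) recast the model as a variational inequality, and Orlando et al. (2024) studied the social optimum for one stop and one destination. We know of no result bounding the distance to equilibrium in terms of $G$, or limiting such bounds.

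Road assignment suggests an optimistic answer. When link costs are separable with slopes bounded below, strong monotonicity bounds the error in link flows by a multiple of the square root of the usual gap, for any number of destinations. Li et al. (2026) study such certificates and exhibit a square-root error in total cost on two routes. Hard instances on parallel links are known when the costs are given suitable interactions (Griesbach et al., 2025), but the model studied here has no such freedom.

The closest precedents for our negative results come from finite games. Daskalakis et al. (2009) simulated arithmetic circuits by games. Etessami and Yannakakis (2010) showed that a doubly exponentially small incentive to deviate is compatible with a large distance from equilibrium. Datta (2003), Levy (2016) and Vigeral and Viossat (2016) proved universality theorems for equilibrium sets. We borrow the general plan of these works. There the circuit is written into freely chosen payoffs, whereas here all lines have the same given congestion function and passengers make a single boarding decision.

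Our purpose is to show that, at a single stop with constant in-vehicle times, the dividing line lies between two and three lines per destination. Section 2 states the model. Section 3 proves a sharp square-root bound for two lines per destination, assuming waiting times with slopes bounded below. Section 4 treats three lines per destination. It proves the doubly exponential lower bound, the universality theorem, and an exponential lower bound that survives perturbation of all demands. The appendix shows that, for affine frequencies, the exponential decay of the Hölder exponent is of the correct order.

## 2. The congested common-line problem with several destinations

A stop is served by a finite set $A$ of lines. Each destination $d\in D$ has a demand $x_d>0$ and is reached by the lines of a non-empty set $A_d\subseteq A$, with constant in-vehicle times $t_a^d$. The *size* of the stop is $\ell=\sum_d|A_d|$.

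Line $a$ has a continuous, strictly decreasing effective frequency $f_a:[0,\bar v_a)\to(0,\infty)$. We assume that it is continuously differentiable on $(0,\bar v_a)$ and tends to $0$ at $\bar v_a$. This covers the functions $\mu[1-(v_a/\mu c)^\beta]$, $\beta>0$, to which the formula of Cepeda et al. (2006) reduces when buses arrive empty.

A flow $v=(v_a^d)_{d\in D,\,a\in A_d}\ge0$ is *feasible* if $\sum_a v_a^d=x_d$ for all $d$ and every *load* $v_a=\sum_d v_a^d$ is less than $\bar v_a$. Let $V_0$ be the set of feasible flows. Writing $f_a=f_a(v_a)$ and $u^+=\max\{u,0\}$, the optimal time to $d$ is

$$\tau_d(v)=\min_{\emptyset\ne I\subseteq A_d}\frac{1+\sum_{a\in I}t_a^df_a}{\sum_{a\in I}f_a}.$$

Equivalently, it is the unique solution of

$$\sum_{a\in A_d}(\tau_d-t_a^d)^+f_a=1. \tag{1}$$

This is the network model of Cepeda et al. (2006) with all boardings at one node. Their gap function becomes $G=\sum_dG_d$, where

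$$G_d(v)=\sum_{a\in A_d}t_a^dv_a^d+\alpha_d-x_d\tau_d(v),\qquad \alpha_d=\max_{a\in A_d}\frac{v_a^d}{f_a}.$$

By (1),

$$G_d=\sum_{a\in A_d}\big[(t_a^d-\tau_d)^+v_a^d+(\tau_d-t_a^d)^+(\alpha_df_a-v_a^d)\big].$$

Thus $G_d\ge0$, with equality exactly when

$$\text{(C)}\qquad v_a^d=\alpha_df_a\ \text{ if }t_a^d<\tau_d,\qquad v_a^d=0\ \text{ if }t_a^d>\tau_d .$$

We call $d$ *balanced* when (C) holds. By Theorems 3.1 and 3.2 of Cepeda et al. (2006), the set $V^*$ of equilibria consists of the feasible flows at which every destination is balanced.

## 3. Two lines per destination

Suppose that $|A_d|\le2$ for all $d$, and put $w_a=1/f_a$. A destination with two lines has a fast line $a(d)$, a slow line $b(d)$, and a time difference $\Delta_d\ge0$ between them. Ties are labelled arbitrarily. Let $w_0=\min_aw_a(0)$ and $X=\sum_dx_d$. Choose $\sigma\in(0,w_0]$ so that, for each $a$, distinct elements of

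$$\Theta_a=\{w_a(0)\}\cup\{\Delta_d: a(d)=a\}$$

differ by at least $2\sigma$.

**Theorem 3.1.** *Assume that $|A_d|\le2$ for all $d$, and that there is $m>0$ with $w_a(u')-w_a(u)\ge m(u'-u)$ for all $a$ and $u'\ge u$. Put $B=X/w_0+2|A|/m$. Then for every $v\in V_0$ there is $v^*\in V^*$ with*

$$\sum_{a\in A}|v_a-v_a^*|\le\max\Big\{\sqrt{8B\,G(v)},\ 4G(v)/\sigma\Big\}.$$

In this class the gap is a sound stopping test. Since $B$ grows only linearly with the total demand and the number of lines, the average error per line is controlled by the average gap and demand per line.

The proof rests on a comparison argument of the kind used for order-preserving maps that conserve mass (Crandall and Tartar, 1980). Let $s_d$ denote the flow of $d$ on its slow line. For a load vector $u\in\prod_a[0,\bar v_a)$, with $a=a(d)$ and $b=b(d)$, set

$$\bar s_d(u)=x_d\,\frac{w_a(u_a)}{w_a(u_a)+w_b(u_b)}.$$

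Call $(s_d)$ a *response* to $u$ if $s_d=\theta_d\bar s_d(u)$ with $\theta_d\in[0,1]$ and

$$\theta_d=0\ \text{ if }w_a(u_a)<\Delta_d,\qquad\theta_d=1\ \text{ if }w_a(u_a)>\Delta_d. \tag{2}$$

By (1) and (C), an equilibrium is a response to its own loads.

**Lemma 3.1.** *Let $V_0\neq\emptyset$. If a response to $u^\circ$ produces the loads $\Lambda^\circ$, then some equilibrium has loads $u^*$ with $\|u^*-u^\circ\|_1\le\|\Lambda^\circ-u^\circ\|_1$. If no two destinations share both their fast line and their value $\Delta_d$, the equilibrium loads are unique.*

**Proof.** For each line $a$, consider the states $(u_a,(\theta_d)_{a(d)=a})$ that satisfy (2). Choose a continuous, coordinatewise non-decreasing curve of such states, with parameter $z_a\in[0,\infty)$, as follows. It raises $u_a$ from $0$ towards $\bar v_a$, and pauses whenever $w_a(u_a)$ equals some $\Delta_d$ to raise the corresponding $\theta_d$ from $0$ to $1$. The curve can be chosen to pass through the given state, at a parameter $z_a^\circ$.

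Each vector $z$ now defines a response to $u(z)$. Let $\Lambda(z)$ be the loads it produces. Note that $s_d$ is non-decreasing in $z_{a(d)}$ and non-increasing in $z_{b(d)}$.

We first find $z^*$ with $\Lambda(z^*)=u(z^*)$. By Brouwer's theorem, the projection of $z+\Lambda(z)-u(z)$ onto $[0,R]^A$ has a fixed point. At that point $\Lambda_a\ge u_a$ for every $a$, with equality if $z_a<R$. For $z_a=0$ this uses $\Lambda_a\ge0=u_a$.

Let $R\to\infty$ along a sequence on which each coordinate converges or tends to infinity, and let $P$ be the set of coordinates of the second kind. A destination with a line outside $P$ sends a vanishing flow to $P$. Hence

$$\sum_{a\in P}\bar v_a\le\sum_{d:\,A_d\subseteq P}x_d .$$

Since $V_0\ne\emptyset$, this forces $P=\emptyset$. So $z^*$ exists, and it defines an equilibrium with loads $u^*=u(z^*)$.

Now let $P=\{a:z_a^*>z_a^\circ\}$. By monotonicity, no destination sends more flow to $P$ at $z^*$ than at $z^\circ$. Total flow is conserved, so

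$$\sum_{a\in P}u_a^*\le\sum_{a\in P}\Lambda_a^\circ,\qquad\sum_{a\notin P}u_a^*\ge\sum_{a\notin P}\Lambda_a^\circ .$$

Since $u^*\ge u^\circ$ on $P$ and $u^*\le u^\circ$ elsewhere, the estimate follows.

Under the last hypothesis of the lemma, each curve contains all states satisfying (2). The estimate then applies to any two equilibria and shows that their loads agree. □

**Proof of Theorem 3.1.** We may assume $G(v)>0$. For a destination with two lines, evaluating $G_d$ at $v$ gives

$$G_d=\min\{s_d,\bar s_d\}(\Delta_d-w_a)^++(\bar s_d-s_d)^+(w_a-\Delta_d)^++(s_d-\bar s_d)^+(\Delta_d+w_b). \tag{3}$$

Fix $\varepsilon\in(0,\sigma]$. If an element of $\Theta_a$ lies at distance less than $\varepsilon$ from $w_a(v_a)$, it is unique and at least $w_a(0)$. In that case choose $u_a$ so that $w_a(u_a)$ equals it. Otherwise put $u_a=v_a$. Then $|u_a-v_a|\le\varepsilon/m$, and each $\bar s_d$ changes by at most $x_d\varepsilon/(2w_0)$.

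Define

$$s_d'=\begin{cases}0&\text{if }w_a(v_a)\le\Delta_d-\varepsilon,\\ \bar s_d(u)&\text{if }w_a(v_a)\ge\Delta_d+\varepsilon,\\ \min\{s_d,\bar s_d(u)\}&\text{otherwise.}\end{cases}$$

This is a response to $u$. In each case, (3) and $w_b\ge\varepsilon$ give

$$|s_d'-s_d|\le G_d/\varepsilon+x_d\varepsilon/(2w_0).$$

Its loads $\Lambda$ therefore satisfy $\sum_a|\Lambda_a-v_a|\le2G/\varepsilon+X\varepsilon/w_0$. Lemma 3.1 provides an equilibrium with

$$\sum_a|v_a^*-v_a|\le\sum_a|\Lambda_a-v_a|+2\sum_a|u_a-v_a|\le2G/\varepsilon+B\varepsilon .$$

Taking $\varepsilon=\min\{\sigma,\sqrt{2G/B}\}$ completes the proof. □

The exponent $1/2$ cannot be increased. Take one destination with $\Delta=w_a(x)$. The only equilibrium is $s=0$, while for small $s$ formula (3) gives $G=s[w_a(x)-w_a(x-s)]=O(s^2)$.

## 4. Three lines per destination

With three lines the monotonicity used above is lost. When congestion on one line makes passengers accept a slow line, they withdraw flow from all their other lines. Extra load on one line can thus relieve a second and put a larger extra load on a third.

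### 4.1. A small example

Take three lines, each with a nominal headway of 10 min and a capacity of 180 pax/h, so that $f_a=(180-v_a)/1800$ per minute. Two destinations have demand $x$ each, with the following in-vehicle times.

| | Line 1 | Line 2 | Line 3 |
|---|---|---|---|
| Destination 1 | 10 | 30 | 28 |
| Destination 2 | 30 | 10 | 28 |

For $x=150$ the equilibrium loads are not unique. If the 30 min rides are refused, the loads are $(90,90,120)$ and $\tau_d=29.2$. If all lines are accepted, the loads are $(100,100,100)$ and $\tau_d\approx30.17$. Both flows satisfy (C).

Now let $147\le x<1620/11$. We claim that no equilibrium uses a 30 min ride. By (1), destination $d$ can use one only if $10v_d+v_3\ge1080$, where $v_d$ is the load of line $d$.

* If both destinations do so, (C) makes $v_3$ the largest load. Then $2160\le20x-8v_3\le44x/3$, which is false.
* If only destination 1 does so, then $v_1^1=v_1>90$. By (C), $180-v_3<v_3^1<60$, so $v_2<2x-210<90$. Applying (C) to destination 2 gives $v_3^2<180-v_3<60$. Hence $x<2x-150$, which is also false. The remaining case is symmetric.

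Deleting the 30 min rides and applying Lemma 3.1 shows that there is at most one equilibrium. It is the flow in which each destination accepts its two faster lines. For $x=147$ its loads are approximately $(87.9,\,87.9,\,118.1)$, and the last load increases with $x$.

On the other hand, splitting each demand equally among the three lines gives $G_d=x(22-w)/6$, where $w=1800/(180-2x/3)$. For $x=147$ this flow has loads $(98,98,98)$, and its relative gap $G/\sum_dx_d\tau_d$ is about $0.027\%$. That is roughly one ninth of the level reached in the experiments of Cepeda et al. (2006), yet the load on the busiest line is understated by 17%. As $x\to1620/11$, the gap tends to zero and the error does not. Thus Theorem 3.1 has no analogue here with constants locally bounded in the demand.

### 4.2. Lower bound and universality

The example depends on tuning a demand. We now show that a much stronger failure occurs with data from a fixed finite set. Fix any frequency function $f:[0,\bar v)\to(0,\infty)$ as in Section 2, and any load $\lambda\in(0,\bar v)$. An *$f$-stop* is a stop at which every line has frequency function $f$ and every destination has at most three lines. Constants below depend only on $f$ and $\lambda$.

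**Theorem 4.1.** *There are a constant $C$ and a finite set $F\subset\mathbb R$ with the following property. For each $k\ge1$ there is an $f$-stop of size at most $Ck$, with all demands and times in $F$, such that:*

(a) *the equilibrium is unique and puts the load $\lambda$ on line 1;*

(b) *for every $\zeta\in[0,1]$ there is a feasible flow $v^\zeta$ with*

$$v_1^\zeta=(1-\zeta)\lambda,\qquad G(v^\zeta)\le C(\zeta/2)^{2^k}.$$

*The flows $v^\zeta$ lie in a compact subset of $V_0$.*

For $\zeta=1$, a flow with gap at most $C2^{-2^k}$ reports line 1 as empty, although $\lambda$ may be as close to capacity as we wish. Letting $\zeta\to0$ shows that any bound $\operatorname{dist}(v,V^*)\le C'G(v)^\gamma$ on that compact set has $\gamma\le2^{-k}$, even if $C'$ depends on the instance.

**Theorem 4.2.** *For every non-empty compact semialgebraic set $S\subset[0,\bar v)^n$ there is an $f$-stop for which $v\mapsto(v_1,\dots,v_n)$ is a homeomorphism of $V^*$ onto $S$.*

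In particular, the equilibria of one stop can form a circle, a torus, or any finite number of isolated points.

Both theorems follow from a simulation result. Write $\langle u\rangle=\max\{-1,\min\{1,u\}\}$. A *circuit* has variables $z_1,\dots,z_N\in[-1,1]$ and one equation for each variable, of the form

$$z_i=\langle c_i+e_1+e_2+e_3\rangle\qquad\text{or}\qquad z_i=z_jz_{j'} .$$

Here $|c_i|\le1$, and each term $e$ is zero or a variable with either sign. Cyclic dependence is allowed. Positive parts can be computed, since $z^+=\langle1+\langle z-1\rangle\rangle$.

**Proposition 4.1.** *There are constants $\delta,C>0$ such that, for every circuit with $N$ variables and every $n\le N$, there is an $f$-stop of size at most $CN$ with the following properties.*

(a) *There is a continuous bijection from the solutions of the circuit onto $V^*$, under which $v_i=\lambda z_i^+$ for $i\le n$.*

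(b) *Each line other than $1,\dots,n$ serves at most six destinations. Its load lies in a fixed compact subinterval of $(0,\bar v)$ for every feasible flow.*

(c) *Each $c_i$ enters the data only through a summand $-\delta c_i$ in the demand of one destination. That destination has a single line, which is not among $1,\dots,n$. Apart from these summands, all data belong to a fixed finite set.*

The proposition is proved in Section 4.3.

**Proof of Theorem 4.1.** We use repeated squaring, the standard source of large Łojasiewicz exponents (see Basu and Mohammad-Nezhad, 2024). Take $n=1$ and the circuit

$$h=\langle\tfrac12\rangle,\qquad p_0=hy,\qquad p_j=p_{j-1}^2\quad(1\le j\le k),$$
$$p=yp_k,\qquad y=\langle\varepsilon+y-p\rangle,\qquad z_1=\langle1-y\rangle .$$

The required stop is the one for $\varepsilon=0$. In that case $y-p=y(1-p_k)\in[-1,1]$, so the equation for $y$ reads $y(y/2)^{2^k}=0$. The solution is unique and has $z_1=1$. This proves (a).

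For $\varepsilon=\zeta(\zeta/2)^{2^k}$ there is a solution with $y=\zeta$. The corresponding stop has an equilibrium with load $(1-\zeta)\lambda$ on line 1. It differs from the required stop only in that one destination, served by a single line $r$, has $\delta\varepsilon$ less demand. Add this amount to its flow, and call the result $v^\zeta$.

By Proposition 4.1(a) and (b), these flows lie in a compact subset of $V_0$, and their frequencies lie in a fixed compact subinterval of $(0,\infty)$. Only $f_r$ has changed, by $O(\varepsilon)$. A destination with one line always has $G_d=0$. At most five other destinations use $r$, and their $G_d$ are uniformly Lipschitz in the frequencies on that interval. Hence $G(v^\zeta)=O(\varepsilon)$. □

The proof also rules out a repair by another gap function. The flow $v^1$ is within $\delta2^{-2^k}$ of an exact equilibrium for demands that are equally close. So any function that vanishes at equilibria, and is $L$-Lipschitz jointly in flows and demands, has value $O(L2^{-2^k})$ at $v^1$.

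**Proof of Theorem 4.2.** Choose $\lambda<\bar v$ with $S\subseteq[0,\lambda]^n$. Every closed semialgebraic set is a finite union of sets defined by finitely many weak polynomial inequalities (Bochnak et al., 1998, Theorem 2.7.2). Thus

$$S/\lambda=\bigcup_i\bigcap_j\{P_{ij}\le0\}.$$

Scale the polynomials so that the absolute values of all their coefficients sum to at most $1$. Then $\psi=\prod_i\sum_jP_{ij}^+$ is computed on $[-1,1]^n$ by an acyclic circuit. It takes values in $[0,1]$ and vanishes exactly on $S/\lambda$.

Following the idea of Robbins (1967), pick $z^\circ\in S/\lambda$ and close the circuit with

$$z_i=\langle z_i-\psi(z)z_i+\psi(z)z_i^\circ\rangle\qquad(i\le n).$$

The argument of each bracket is a convex combination of points in $[-1,1]$. These equations therefore say that $\psi(z)(z^\circ-z)=0$, which is equivalent to $z\in S/\lambda$. The other variables are determined by $z_1,\dots,z_n$. By Proposition 4.1, $V^*$ is compact and the projection is a continuous bijection onto $S$. It is thus a homeomorphism. □

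**Corollary 4.1.** *For $f(u)=2-u$, finding an exact equilibrium of an $f$-stop with rational data, promised to have one, is FIXP-hard.*

**Proof.** Filos-Ratsikas et al. (2023, Section 5) prove FIXP-completeness of solving systems on $[0,1]$ in which each variable equals $1-z'$, $\min\{1,z'+z''\}$ or $z'z''$ for given variables $z',z''$. Taking the positive part after each operation turns such a system into a circuit. With $\lambda=1$, the construction below produces rational data in polynomial time, and the equilibrium loads on the designated lines solve the system. □

### 4.3. Construction of the stop

Choose units of flow and time so that $1<\bar v$ and $f(1)=1$. Fix $\eta\in(0,1)$ with $1+\eta<\bar v$ and $1/2\le f\le2$ on $[1-\eta,1+\eta]$. Put $\delta=\lambda/K$, where $K$ is a large integer, and $Q=6\delta$.

We use three kinds of destinations.

* A *captive* destination has one line.
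* A *pool* has two or three lines, all with time $1$. It is balanced when its demand splits in proportion to their frequencies.
* A *valve* has $j\in\{1,2\}$ fast lines with time $1$, and one slow line $b$ with time $1+1/j$. It is called *single* or *double* accordingly.

For a valve with demand $x$, let $\Phi$ be the total frequency of its fast lines, $s$ its flow on $b$, and $\bar s=xf_b/(\Phi+f_b)$. By (1) and (C), the valve is balanced exactly when $x-s$ splits in proportion to the fast frequencies and

$$s=0\ \text{ if }\Phi>j,\qquad0\le s\le\bar s\ \text{ if }\Phi=j,\qquad s=\bar s\ \text{ if }\Phi<j. \tag{4}$$

Lines other than $1,\dots,n$ are called *auxiliary*. Each will have its own captive destination, with demand $1+O(\delta)$, and at most five other destinations, with demands $O(\delta)$. The implied constants do not depend on $K$ or on the circuit. We fix $K$ so large that $\delta\le\eta$ and all auxiliary loads lie within $\eta/2$ of $1$, however the demands are split.

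#### 4.3.1. Copying a flow

A *repeater* consists of lines $a_0,\dots,a_5$ and six valves. Its *input* is the flow $q$ placed on $a_0$ by one further destination of demand at most $Q$. Put $x_j=40^jQ$ for $0\le j\le6$.

For $1\le j\le5$, valve $j$ is double, with fast lines $a_{j-1},a_j$ and demand $x_j$. Valve 6 is single, with fast line $a_5$ and demand $x_6$. The slow lines are auxiliary lines that belong to no repeater. Set

$$\pi_0=0,\qquad\pi_j=\tfrac9{20}x_j\quad(1\le j\le5),\qquad\pi_6=\tfrac9{10}x_6 .$$

The captive demand on $a_j$ is $1-\pi_j-\pi_{j+1}$. No other destination uses these lines.

**Lemma 4.1.** *At a feasible flow, the six valves are balanced if and only if every double valve splits its fast flow equally and the slow flows are*

$$s_j=\frac{x_j}{10}+2(-1)^{j-1}q\quad(1\le j\le5),\qquad s_6=\frac{x_6}{10}-q. \tag{5}$$

*In that case $a_0,\dots,a_5$ all have load $1$.*

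**Proof.** (⇒) We show that $a_j$ has load $1$ by downward induction from $j=5$. When $j<5$, we may thus assume $f_{a_{j+1}}=1$. The flow of valve $j$ on $a_j$, or the input when $j=0$, differs from $\pi_j$ by at most $x_j$.

Suppose that the load of $a_j$ is less than $1$. By (4), valve $j+1$ does not use its slow line. It puts at least $x_{j+1}/2$ on $a_j$ if it is double, and $x_{j+1}$ if it is single. Either amount is at least $\pi_{j+1}+x_{j+1}/20$. The load is then at least $1-x_j+2x_j>1$, a contradiction.

Suppose that the load exceeds $1$. Then valve $j+1$ has $s=\bar s$, and its slow line has frequency at least $1/2$. It puts at most $2x_{j+1}/5$ on $a_j$ if it is double, and at most $2x_{j+1}/3$ if it is single. Either amount is at most $\pi_{j+1}-x_{j+1}/20$. The load is then at most $1+x_j-2x_j<1$, again a contradiction.

All six loads are therefore $1$, and the double valves split equally. Reading the load equations from $a_0$ onward shows that valve $j$ puts $\pi_j+(-1)^jq$ on each of its fast lines. This is (5).

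(⇐) The stated flows give loads equal to $1$. Moreover, $x_j/20\le s_j\le3x_j/20$, whereas $\bar s_j\ge x_j/5$. Hence (4) holds. □

We call $s_1,\dots,s_5$ the *taps* of the repeater. Up to constants, three of them equal $2q$ and two equal $-2q$. A tap is *sent* to a line by making that line its slow line. Unless stated otherwise, each valve has a new slow line with captive demand $1$. Formula (5) does not involve the slow frequencies, so the line that receives a tap cannot disturb it.

#### 4.3.2. Elementary operations

In the following three devices, all valves that belong to repeaters are assumed to be balanced.

*Rectifier.* Take a new line $r$ and a single valve of demand $Q$ with fast line $r$. Its slow flow $q$ is the input of a repeater, whose sixth valve has slow line $r$. Up to three taps of other repeaters are also sent to $r$. Define the *value* of the rectifier as $y=2q/\delta\ge0$, so that its taps are $\pm\delta y$ up to constants. The load of $r$ has the form

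$$v_r=1+\delta(u-y).$$

Here $\delta u$ is the sum of the incoming taps and a constant, which we set through the captive demand.

If $u\le6$, the new valve is balanced exactly when

$$y=u^+. \tag{6}$$

Indeed, $y>u^+$ gives $v_r<1$ and $q>0$, contrary to (4). If $y<u^+$, then $v_r>1$, so (4) requires $q=Q/(f_r+1)>Q/2$. This gives $y>6\ge u$, a contradiction. Conversely, let $y=u^+$. For $u<0$ we have $v_r<1$ and $q=0$. For $0\le u\le6$ we have $v_r=1$ and $q\le Q/2=\bar s$. In both cases (4) holds.

*Probe.* Let $z\in[-1,1]$, and send a tap equal to $\delta z$ plus a constant to a new line $c$. Add three repeaters and two pools, each pool having demand $\delta/2$. The first pool uses $c$ and the input line of the first repeater. The second uses $c$ and the input lines of the other two.

The pools are balanced exactly when the three inputs are $\delta\xi/2$, $\delta\chi/2$ and $\delta\chi/2$, where

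$$\xi=\frac1{1+f(v_c)},\qquad\chi=\frac1{2+f(v_c)} .$$

Choose the captive demand so that the load equation for $c$ becomes

$$(v_c-1)+\tfrac\delta2\big(\xi-\tfrac12\big)+\delta\big(\chi-\tfrac13\big)=\delta z .$$

Each term on the left is continuous, strictly increasing in $v_c$, and zero at $v_c=1$. There is therefore a unique solution, and it lies in $[1-\delta,1+\delta]$. Thus the probe supplies taps $\pm\delta\xi(z)$ and $\pm\delta\chi(z)$, up to constants. The function $\xi$ is continuous and strictly increasing, and

$$\xi(0)=\tfrac12,\qquad1-\chi(z)=\frac1{1+\xi(z)} . \tag{7}$$

Identity (7) holds for every $f$, which is why the shape of $f$ will not matter.

*Outlet.* To load a designated line $i$, take $K$ new lines. Each such line $r$ receives a tap equal to $\delta z$ plus a constant, for the same $z\in[-1,1]$. It is also the fast line of a single valve with slow line $i$ and demand $\delta(1+1/f(\lambda))$. Choose its captive demand so that $v_r=1+\delta z-s$, where $s$ is the slow flow of this valve. Nothing else uses line $i$.

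If these valves are balanced, then $s\le\delta z^+$ for each of them, as for the rectifier. Hence $v_i\le K\delta=\lambda$ and $f_i\ge f(\lambda)$. If some $s<\delta z^+$, then $f_r<1$ and (4) gives $s=\bar s>\delta$, a contradiction. So every $s$ equals $\delta z^+$, and

$$v_i=\lambda z^+. \tag{8}$$

Conversely, these flows satisfy (4), because $\bar s\ge\delta$ when $v_r=1$.

#### 4.3.3. Assembling a circuit

A *basic system* is defined like a circuit, except that products are not allowed and a term $e$ may also be $\pm\xi(z_j)$ or $\pm\chi(z_j)$.

**Lemma 4.2.** *A product can be replaced by a bounded number of basic equations whose variables are uniquely determined by the two factors.*

**Proof.** Sums and doubling are available whenever the result lies in $[-1,1]$. Halving is available because $h=\langle z-h\rangle$ has the unique solution $h=z/2$.

Choose a negative power of two, $\kappa\le1/4$, with $\frac12\pm\frac32\kappa\in[\xi(-1),\xi(1)]$. For $|u|\le\kappa$, consider

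$$p=\langle\tfrac12+u+\tfrac u2\rangle,\qquad y=\langle y+p-\xi(y)\rangle,$$
$$R=\langle1-\chi(y)\rangle,\qquad g=\langle-1+R+\tfrac R2\rangle .$$

If $\xi(y)<p$, then $y<1$ and the right side of the second equation exceeds $y$. The case $\xi(y)>p$ is symmetric. That equation therefore has the unique solution $y=\xi^{-1}(p)$. By (7), $R=1/(1+p)$, and so

$$g=g(u)=\frac1{1+u}-1.$$

Now $\frac12g(u)+\frac12g(-u)=u^2/(1-u^2)$ lies in $[0,\kappa]$, and

$$g\Big(\frac{u^2}{1-u^2}\Big)=-u^2 .$$

Taking $u=\kappa z$ and then doubling a fixed number of times yields $z^2$. Finally, $zz'=(z/2+z'/2)^2-(z/2-z'/2)^2$. □

Obtaining squares from reciprocals is a classical device, used for a similar purpose by Abrahamsen et al. (2022).

**Proof of Proposition 4.1.** Use Lemma 4.2 to pass to a basic system. Add $K$ copies of each of $z_1,\dots,z_n$ through equations $z'=\langle z\rangle$. With further copies, arrange that each variable occurs at most twice on the right-hand sides. The system has $O(N)$ variables, and its compact solution set projects bijectively onto that of the circuit. This projection is therefore a homeomorphism.

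For each equation $z_i=\langle L_i\rangle$, build two rectifiers with values $y_i'$ and $y_i$, and put $z_i=y_i-1$. Give each occurrence of $\xi$ or $\chi$ its own probe. Send taps and set captive demands so that the two rectifiers have

$$u_i'=1-L_i,\qquad u_i=2-y_i' .$$

Each variable needs at most two taps for this, so a positive tap remains. Use the remaining taps of the $K$ copies of $z_i$ in the outlet for line $i$.

Consider an equilibrium. Lemma 4.1 applies to every repeater. Since $y_i'\ge0$, formula (6) gives $y_i=(2-y_i')^+$, so $z_i\in[-1,1]$. The probes therefore supply the intended values, and $u_i'\le5$. A second use of (6) gives

$$z_i=\big(2-(1-L_i)^+\big)^+-1=\langle L_i\rangle .$$

Thus $z$ solves the system, and the formulas above determine every flow as a continuous function of $z$.

Conversely, given a solution $z$, define the flows by those formulas. They are feasible, and the converse statements for the repeaters and the three devices show that every destination is balanced. Together with (8), this proves (a).

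Property (b) follows from the construction and the choice of $K$. For (c), the constant $c_i$ occurs only in the captive demand of the first rectifier for $z_i$. Otherwise there are only finitely many local configurations. □

### 4.4. Perturbed demands

Demands are estimated, so it is natural to ask whether the failure requires their exact values. An exponential version does not.

**Theorem 4.3.** *There are constants $\rho,C>0$ and, for each $k\ge1$, an $f$-stop of size at most $Ck$ with the following property. After any change of at most $\rho$ in each demand, the stop has a unique equilibrium $v^*$ and a feasible flow $v$ with*

$$|v_1-v_1^*|\ge\lambda/8,\qquad G(v)\le C(8/9)^k .$$

**Proof.** We use a circuit without products, so there are no probes. For $|z|\le0.3$, the equations

$$p=\langle z-1\rangle,\quad p'=\langle1+p\rangle,\quad g=\langle p'+p'-z\rangle,\quad h=\langle g-h\rangle,\quad z'=\langle\tfrac14-g-h\rangle$$

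have a unique solution, with $z'=\frac14-\frac32|z|$. Chain $2k$ such stages, starting from $z^{(0)}=\langle c\rangle$ with $c=0$. Let the designated variable be $\langle\frac12+z^{(2k)}\rangle$.

We first determine the effect of the perturbation. The strict inequalities in the proof of Lemma 4.1 have slack at least $Q$, and each involves a bounded number of demands. For small $\rho$, independent of $k$, the repeater lines therefore still have load exactly $1$. Formula (5) changes only by additive constants of order $\rho$.

Formula (6) was proved for $u\le6$ and used only for $u\le5$, so it too persists, with $u$ shifted by a constant of order $\rho$. Consequently each circuit equation becomes

$$z_i=\max\{-1,\min\{1+\epsilon_i',\,L_i+\epsilon_i\}\},$$

with constants $\epsilon_i,\epsilon_i'=O(\rho)$.

Within a stage, only the lower truncation in the equation for $p$ can be active. Stage $j$ therefore computes

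$$T_j(z)=\tfrac14+b_j-\tfrac32|z-b_j'| ,$$

where $|b_j|,|b_j'|\le0.01$ once $\rho$ is small. We may also assume $|z^{(0)}|\le0.01$. Each $T_j$ maps $[-0.3,0.3]$ into itself, so the perturbed system has a unique solution.

The $K$ variables that feed the outlet lie in $[0.15,0.85]$ for small $\rho$. In this range the inequalities proving (8) also have a fixed slack. Hence the equilibrium exists and is unique, and $v_1$ equals $\lambda z^{(2k)}$ plus a constant. All of this remains valid for $0\le c\le1/4$, with the same additive constants.

Let $c$ range over $[0,\varepsilon]$, where $\varepsilon=\frac14(8/9)^k$, and let $J_j$ be the interval traced by $z^{(j)}$. Then $|J_0|=\varepsilon$ and $J_{j+1}=T_j(J_j)$. A stage multiplies the length by $3/2$ if $b_j'\notin J_j$, and by at least $3/4$ otherwise.

If both $b_j'\in J_j$ and $b_{j+1}'\in J_{j+1}$, then $J_{j+1}\supseteq[0.01,0.24]$, so $|J_{j+2}|>1/3$. In all cases,

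$$|J_{j+2}|\ge\min\{\tfrac98|J_j|,\tfrac13\}.$$

It follows that $|J_{2k}|\ge1/4$. Some $c\in[0,\varepsilon]$ therefore moves $v_1$ by at least $\lambda/8$ from its value at $c=0$. Take the equilibrium for that $c$ and restore the one captive demand, as in the proof of Theorem 4.1. The resulting flow has gap $O(\varepsilon)$. □

## 5. Conclusion

The gap function identifies equilibria exactly, but its value as a measure of distance depends on how the lines overlap. At one stop, two lines per destination give a sharp square-root bound when waiting times have slopes bounded below. Three lines per destination allow arbitrary non-empty compact semialgebraic equilibrium sets, and doubly exponentially small gaps far from a unique equilibrium. Neither another frequency function from the class of Section 2 nor another gap function with a moderate Lipschitz constant removes the difficulty.

These are worst-case results, and the constants in the general construction are large. They do not show that successive averages visits the misleading flows. Section 4.1 does show that a small relative gap can conceal a substantial error with only three lines. Finding checkable conditions that give a square-root bound on networks with transfers remains open.

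## Appendix. A matching upper bound

We use the following case of a theorem of Li et al. (2015, Corollary 3.8; see also Basu and Mohammad-Nezhad, 2024, Section 2.2). Let $M\subseteq\mathbb R^n$ be non-empty and defined by equations and $r$ weak inequalities of degree at most two. On each compact set, $\operatorname{dist}(\cdot,M)^{2\cdot9^{n+r-1}}$ is bounded by a constant times the sum of the constraint violations.

**Proposition A.1.** *Consider a stop of size $\ell$ with affine frequencies and $V^*\ne\emptyset$. On every compact subset of $V_0$ there is a constant $C$ such that*

$$\operatorname{dist}(v,V^*)\le C\,G(v)^{\gamma},\qquad\gamma=9^{-9\ell}.$$

**Proof.** Let $M$ be the set of $(v,\alpha,\tau,\mu)$ satisfying, for all $d$ and $a\in A_d$,

$$0\le v_a^d\le\alpha_df_a(v_a),\qquad\alpha_d\ge0,\qquad\mu_a^d\ge0,\qquad\mu_a^d\ge\tau_d-t_a^d,$$
$$\sum_{a\in A_d}v_a^d=x_d,\qquad\sum_{a\in A_d}\mu_a^df_a(v_a)=1,$$

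together with

$$\sum_d\Big[\sum_{a\in A_d}t_a^dv_a^d+\alpha_d-x_d\tau_d\Big]=0. \tag{9}$$

Here each $f_a$ is extended affinely to $\mathbb R$. The system has degree at most two, at most $4\ell$ variables and at most $5\ell$ inequalities.

At a point of $M$ the flow is feasible, since $v_a\ge\bar v_a$ would give $f_a\le0$ and hence $v_a=0$. Moreover, $\alpha_d\ge\max_av_a^d/f_a$, and $\tau_d\le\tau_d(v)$ by (1). Thus (9) gives $G(v)\le0$, so $v\in V^*$.

Conversely, lift any $v\in V_0$ by setting $\alpha_d=\max_av_a^d/f_a$, $\tau_d=\tau_d(v)$ and $\mu_a^d=(\tau_d-t_a^d)^+$. The lift is continuous and can violate only (9), by the amount $G(v)$. In particular $M\ne\emptyset$. Apply the quoted theorem to the lift of the compact set and project onto $v$. Since $G$ is bounded on that set, the resulting exponent may be lowered to $9^{-9\ell}$. □

**Corollary A.1.** *Let $\gamma(\ell)$ be the supremum of the exponents for which the conclusion of Proposition A.1 holds at every stop of size at most $\ell$ with affine frequencies and $V^*\ne\emptyset$. Then $\gamma(\ell)=2^{-\Theta(\ell)}$.*

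**Proof.** Proposition A.1 gives $\gamma(\ell)\ge9^{-9\ell}$. Theorem 4.1 with $f(u)=2-u$ gives $\gamma(\ell)\le2^{-\lfloor\ell/C\rfloor}$ for $\ell\ge C$. □

## References

Abrahamsen, M., Adamaszek, A., Miltzow, T., 2022. The art gallery problem is ∃ℝ-complete. Journal of the ACM 69 (1), Article 4.

Basu, S., Mohammad-Nezhad, A., 2024. Improved effective Łojasiewicz inequality and applications. Forum of Mathematics, Sigma 12. arXiv:2211.10034.

Bochnak, J., Coste, M., Roy, M.-F., 1998. Real Algebraic Geometry. Springer, Berlin.

Cepeda, M., Cominetti, R., Florian, M., 2006. A frequency-based assignment model for congested transit networks with strict capacity constraints: characterization and computation of equilibria. Transportation Research Part B 40 (6), 437–459.

Chriqui, C., Robillard, P., 1975. Common bus lines. Transportation Science 9, 115–121.

Codina, E., 2013. A variational inequality reformulation of a congested transit assignment model by Cominetti, Correa, Cepeda, and Florian. Transportation Science 47 (2), 231–246.

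Cominetti, R., Correa, J., 2001. Common-lines and passenger assignment in congested transit networks. Transportation Science 35 (3), 250–267.

Crandall, M.G., Tartar, L., 1980. Some relations between nonexpansive and order preserving mappings. Proceedings of the American Mathematical Society 78 (3), 385–390.

Daskalakis, C., Goldberg, P.W., Papadimitriou, C.H., 2009. The complexity of computing a Nash equilibrium. SIAM Journal on Computing 39 (1), 195–259.

Datta, R.S., 2003. Universality of Nash equilibria. Mathematics of Operations Research 28 (3), 424–432.

Etessami, K., Yannakakis, M., 2010. On the complexity of Nash equilibria and other fixed points. SIAM Journal on Computing 39 (6), 2531–2597.

Filos-Ratsikas, A., Giannakopoulos, Y., Hollender, A., Lazos, P., Poças, D., 2023. On the complexity of equilibrium computation in first-price auctions. SIAM Journal on Computing 52 (1), 80–131.

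Griesbach, S.M., Harks, T., Klimm, M., Markl, M., Warode, P., 2025. Carbon pricing in traffic networks. arXiv:2508.09280.

Levy, Y.J., 2016. Projections and functions of Nash equilibria. International Journal of Game Theory 45, 435–459.

Li, G., Mordukhovich, B.S., Pham, T.S., 2015. New fractional error bounds for polynomial systems with applications to Hölderian stability in optimization and spectral theory of tensors. Mathematical Programming 153, 333–362.

Li, Y., Chen, S., Jin, Y., 2026. Certified benefit intervals for network changes under user equilibrium. arXiv:2611.36458.

Nguyen, S., Pallottino, S., 1988. Equilibrium traffic assignment for large scale transit networks. European Journal of Operational Research 37 (2), 176–186.

Orlando, V.M., Degano, I.L., Lotito, P.A., 2024. An analysis of Wardrop equilibrium and social optimum in congested transit networks. arXiv:2405.15631.

Robbins, H., 1967. Some complements to Brouwer's fixed point theorem. Israel Journal of Mathematics 5, 225–226.

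Spiess, H., Florian, M., 1989. Optimal strategies: a new assignment model for transit networks. Transportation Research Part B 23 (2), 83–102.

Vigeral, G., Viossat, Y., 2016. Semi-algebraic sets and equilibria of binary games. Operations Research Letters 44 (1), 19–24.
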